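# Rivals, Not Barriers: How Long Trajectory Regularized SGD Stays at a Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory regularized SGD (TRSGD) replaces a batch of size $S$ by $S$ single-sample steps of size $\gamma/k$ on $f+\frac\lambda2\|\cdot-w\|^2$, and then moves the anchor $w$ to the result. A large batch holds SGD at a local minimum for an exponentially long time. We show that TRSGD does so only when the problem anchored at the minimum has no other critical point. Otherwise, for generic landscapes and light-tailed additive noise, the holding time is $S^{\gamma\kappa+o(1)}$, where $\kappa$ is the least total negative curvature at those other points. Neither the barrier height nor the noise level enters this exponent. As a consequence, there are landscapes on which TRSGD with $N$ samples misses the global minimum with probability $e^{-\Omega(\sqrt N)}$, while SGD misses it with probability at least $N^{-C}$ under every schedule of stable step sizes and batch sizes. When the anchored problems are strongly convex, we determine the exponential rate within a factor of two.

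## 1 Introduction

Gradient noise makes an optimizer fluctuate around a minimum, and occasionally drives it away. For SGD with light-tailed noise, one parameter controls both effects. With step size $\eta$ and isotropic Gaussian noise of variance $\sigma^2$, the fluctuations have variance of order $\eta\sigma^2$, and climbing a barrier of height $H$ takes time about $\exp(2H/\eta\sigma^2)$. This is the Arrhenius law [Freidlin and Wentzell, 2012]. Azizian *et al.* [2024] develop the corresponding long-run theory for SGD with general light-tailed noise.

Zhang *et al.* [2019a] proposed TRSGD for training when large batches do not fit in memory. In their bound on the gradient norm, the inner length $S$ plays the role of the batch size. They let the center of the regularizer move so that it introduces no bias. We ask whether these two ideas survive in the long run. *Does $S$ hold the algorithm at a minimum as a batch of size $S$ would, and does the regularizer affect which minimum is returned?*

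Their analysis takes $\lambda$ large enough to make every subproblem convex. That threshold is rarely known, and their experiments simply fix $\lambda=0.1$, so we treat all $\lambda>0$. Our contributions are the following.

- We show that the holding time at a minimum is bounded, polynomial or exponential in $S$, give a geometric criterion for each case, and find the exact polynomial exponent (Theorem 2).
- We show that TRSGD can select a minimum with failure probability $e^{-\Omega(\sqrt N)}$ (Theorem 3). No schedule for SGD, including annealing and warm restarts, does better than a power of $N$ (Theorem 1).
- For strongly convex subproblems, we show that the Arrhenius exponent is between one and two times that of SGD run at the final inner step size (Theorem 4).

SGD with decreasing steps is known to avoid saddle points almost surely [Pemantle, 1990; Mertikopoulos *et al.*, 2020]. We need the exact rate of this avoidance (Lemma 4), which to our knowledge is new. Its deterministic antecedents are the volume lemma of Bowen and Ruelle [1975] and the spectral theory of Dang and Rivière [2019]. We use transversality in the manner of Mañé [1977]. Theorem 1 is an SGD analogue of the polynomial limit for simulated annealing [Catoni, 1992].

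Polynomial escape times are known to arise from heavy-tailed noise [Şimşekli *et al.*, 2019], whereas ours occur with Gaussian noise. Related anchored methods have been studied through local entropy [Chaudhari *et al.*, 2017] and on quadratics [Zhang *et al.*, 2019b].

Section 2 fixes the setting, Section 3 contains the proofs, Section 4 works out two examples, and Section 5 concludes.

## 2 Preliminary

We write $B(x,r)$ for the open Euclidean ball. Positive constants $c,C$ may depend on the objective, the noise and all fixed parameters, but not on $S$, $T$ or $N$.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is $C^2$, with $\|\nabla f\|\le g$ and $\|\nabla^2f\|\le\ell$.

We do not assume that $f$ is bounded. We call it *confining* if $\liminf_{\|x\|\to\infty}\langle\nabla f(x),x\rangle/\|x\|>0$.

**Assumption 2.** A stochastic gradient is $\nabla f(x)+\xi$. The noise vectors are i.i.d., have a bounded, continuous, positive density, and satisfy $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

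*Gaussian noise* means $\xi\sim\mathcal N(0,\sigma^2I)$. If $\zeta\sim\mathcal N(0,\Sigma)$ and $A=-A$, Jensen's inequality gives the standard bound

$$\mathbb P(\zeta\in A+h)\ge e^{-h^\top\Sigma^{-1}h/2}\,\mathbb P(\zeta\in A).\tag{1}$$

Let $G_w(x)=f(x)+\frac\lambda2\|x-w\|^2$ and $\eta_k=\gamma/k$, where $\gamma\lambda\ge1$.

**Algorithm 1 (TRSGD).** A *round* from the anchor $w$ computes

$$x_0=w,\qquad x_k=x_{k-1}-\eta_k\big(\nabla G_w(x_{k-1})+\xi_k\big),\qquad w^+=x_S.$$

The algorithm sets $w_{t+1}=w_t^+$ and returns $w_T$, using $N=ST$ samples.

Zhang *et al.* [2019a] analyze the case $\nabla^2f\succeq-\delta I$, $\lambda>\delta$ and $\gamma=1/(\lambda-\delta)$.

Throughout, $a$ is a local minimizer of $f$ with $\nabla^2f(a)\succ0$.

**Definition 1.** A *rival* of $a$ is a critical point $z\ne a$ of $G_a$. For a critical point $z$ of $G_a$, let $\kappa(z)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2f(z)+\lambda I$. Let $\kappa_a$ be the minimum of $\kappa(z)$ over rivals, with $\kappa_a=\infty$ if there are none.

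**Assumption 3 (Morse–Smale).** The critical points of $G_a$ are nondegenerate, and their stable and unstable manifolds under gradient flow intersect transversally.

This is the standard genericity condition for gradient systems [Smale, 1961]. It holds automatically when $a$ has no rival. All three assumptions are in force below.

**Definition 2.** A *stable point* of $G_w$ is a local minimizer that is an isolated critical point. A *chain* is a finite sequence $z_0,\dots,z_m$ in which each $z_{j+1}$ is a stable point of $G_{z_j}$. We call $a$ *reachable* if from every starting point there are chains ending arbitrarily close to $a$.

## 3 Analysis

### 3.1 SGD

We first show that no schedule lets SGD forget a local minimum faster than polynomially.

**Theorem 1.** *Let $f$ be confining, let the noise be Gaussian, and let $b$ be a local minimizer with $\nabla^2f(b)\succ0$. For each $r>0$ there is $C$ with the following property. For all deterministic step sizes $\alpha_k\in(0,1/\ell]$ and batch sizes $M_k$ using $N\ge2$ samples in total, SGD started at $b$ ends in $B(b,r)$ with probability at least $N^{-C}$.*

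*Proof.* Shrink $r$ so that $\nabla^2f\succeq\mu_0I\succ0$ on $B(b,r)$. Write

$$y_k=y_{k-1}-\alpha_k\nabla f(y_{k-1})+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,s_k^2I),\quad s_k\le\sigma\alpha_k.$$

Define the window $W_k=\{j\le k:\sum_{j<i\le k}\alpha_i\le1/(2\ell)\}$ and its variance $v_k=\sum_{j\in W_k}s_j^2\le C$. Let $k^*$ be the last index with $v_k\ge c_1/\log N$, where $c_1$ is a small constant. Put $k^*=0$ if there is none.

*Staying after $k^*$.* Suppose $\|y_{k^*}-b\|\le r/2$. Split the later steps greedily into maximal groups, each contained in the window of its last index. A group has total step size at most $3/(2\ell)$, and two consecutive groups have total more than $1/(2\ell)$.

Given $\varepsilon$, a union bound shows that for small $c_1$, with probability at least $1/2$, all partial sums $U_k$ of the noise within groups have norm at most $\varepsilon$. Within a group, $u_k=y_k-b-U_k$ then satisfies

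$$\|u_k\|\le(1-\mu_0\alpha_k)\|u_{k-1}\|+\alpha_k\ell\varepsilon$$

as long as $\|u_{k-1}\|<r$. Each group therefore adds at most $3\varepsilon$ to the distance from $b$, and each pair of groups contracts it by $e^{-\mu_0/(2\ell)}$. For small $\varepsilon$ the distance stays below $r$.

*Arriving at $k^*\ge1$.* Let $V(x)=\exp(\theta\sqrt{1+\|x\|^2})$ with $\theta$ small. Confinement and a second-order expansion give $\mathbb EV(y_k)\le(1-c\alpha_k)\mathbb EV(y_{k-1})+C\alpha_k$. Hence, with probability at least $1/2$, the iterate preceding $W_{k^*}$ lies in a fixed ball. Condition on it.

Replace $\zeta_j$ by $h_j=(s_j^2/v_{k^*})u$ throughout the window. The endpoint becomes $u$ plus a continuous function of $u$ bounded by $C$. By Brouwer's theorem it equals $b$ for some $\|u\|\le C$.

If the partial sums of $\zeta_j-h_j$ have norm at most $r/4$, the largest distance $e$ between the true and controlled paths obeys $e\le r/4+e/2$. Then $\|y_{k^*}-b\|\le r/2$. By (1), this event has probability at least $e^{-\|u\|^2/(2v_{k^*})}\ge N^{-C}$ times the probability that Brownian motion stays in $B(0,r/4)$ until time $C$. □

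### 3.2 Intuition: Every Round Starts Hot

The first steps of a round have constant size, so they can carry the iterate near any critical point of $G_a$ with constant probability. The remaining steps follow gradient flow, but only for time $\sum_k\eta_k\approx\gamma\log S$. Near a rival $z$, the flow expands unstable volume at rate $\kappa(z)$. A fraction $S^{-\gamma\kappa(z)}$ of the iterates is therefore still there when the anchor moves.

The difficulty is to exclude cheaper routes that pass several rivals in succession. Contraction near one rival could line the iterate up for a long stay near the next. Transversality prevents this.

### 3.3 One Round of TRSGD

Given an integer $n$, put $k_j=\lfloor Se^{-(n-j)/\gamma}\rfloor$ for $0\le j\le n$. With the noise fixed, let $\phi_j$ be the map $x_{k_j}\mapsto x_{k_{j+1}}$. We call these maps *blocks*. They are independent of $x_{k_0}$. To *start the blocks at $K$* means to take $n=\lfloor\gamma\log(S/K)\rfloor$, so that $K\le k_0\le e^{1/\gamma}K$.

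Fix a reference anchor $\bar w$, and let $\phi$ be the time-one map of $\dot x=-\nabla G_{\bar w}(x)$. The next two lemmas are standard consequences of the ODE method [Benaïm, 1999].

**Lemma 1.**

*(a) There is $R\ge g/\lambda$ such that $\mathbb P(\|x_k-w\|>R)\le Ce^{-ck}$.*

*(b) For a closed ball $Q$, $\varepsilon>0$ and $w$ near $\bar w$, all blocks are within $\varepsilon$ of $\phi$ in $C^1(Q)$, except with probability $Ce^{-ck_0}$.*

*(c) The density of $x_k$ is at most $Ck^d$. For fixed $k\ge1$ it is bounded below on compact sets, locally uniformly in $w$.*

*Proof.* Unrolling the recursion gives

$$x_k-w=-\sum_{j\le k}c_{jk}\big(\nabla f(x_{j-1})+\xi_j\big),\qquad c_{jk}=\frac\gamma j\prod_{i=j+1}^k\Big(1-\frac{\gamma\lambda}i\Big).\tag{2}$$

Since $\gamma\lambda\ge1$, we have $|c_{jk}|\le C/k$ and $\sum_jc_{jk}\to1/\lambda$. The sub-Gaussian tail bound gives (a).

For (b), the maximal inequality shows that all sums $\sum_{k_0<i\le k}\eta_i\xi_i$ have norm at most $\varepsilon'$, except with probability $2de^{-c\varepsilon'^2k_0}$. The step sizes in a block sum to $1+O(1/k_0)$. Apply Gronwall's inequality to the iterates and then to their Jacobians, using uniform continuity of $\nabla^2f$ on compact sets.

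For (c), condition on $x_{k-1}$ and use the density of $\xi_k$. □

**Lemma 2.** *Let $U$ be open and $S$ large.*

*(a) If $U$ contains a stable point of $G_{\bar w}$, then $\mathbb P(w^+\in U)\ge c$ for $w$ near $\bar w$.*

*(b) Let $A$ be compact with $\phi^m(A)\subset U$, and put $S'=\lfloor Se^{-m/\gamma}\rfloor$. Then $\mathbb P(x_{S'}\in A,\ w^+\notin U)\le Ce^{-cS}$ for $w$ near $\bar w$. If $A=\bar B(\bar w,R+1)$, the condition $x_{S'}\in A$ can be dropped.*

*(c) If a chain leads into $U$ from every point of a compact set, then from any anchor in that set TRSGD visits $U$ within $C$ rounds with probability at least $c$.*

*Proof.* For (a), a small local sublevel set $V\subset U$ around the stable point satisfies $\phi(V)\subset\operatorname{int}V$. Start the blocks at a large constant. By Lemma 1, with probability at least $c$, we have $x_{k_0}\in V$ and every block maps $V$ into itself.

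Part (b) follows from Lemma 1(a,b) with $n=m$. For (c), apply (a) backwards along each chain and take a finite subcover. □

We now prove the key lemma, which is deterministic. Take $\bar w=a$, $G=G_a$ and $Q=\bar B(a,R+1)$. Then $\phi(Q)\subset\operatorname{int}Q$, and the finitely many critical points of $G$ lie inside $Q$.

**Lemma 3.** *Let $U$ be open and $\theta>0$. There is $\varepsilon>0$ such that the following bounds hold uniformly over all $n$ and all compositions $\Phi=\phi_{n-1}\circ\dots\circ\phi_0$ of maps within $\varepsilon$ of $\phi$ in $C^1(Q)$.*

*(a) Suppose each critical point $z$ of $G$ either is a local minimizer in $U$ or has $\kappa(z)\ge\kappa$. Then*
$$\operatorname{vol}\{x\in Q:\Phi(x)\notin U\}\le Ce^{-(\kappa-\theta)n}.$$

*(b) Suppose $U$ contains a critical point $z$ of $G$. Then*
$$\operatorname{vol}\{x\in Q:\Phi(x)\in U\}\ge ce^{-(\kappa(z)+\theta)n}.$$

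*Proof.* Orbits $y=(y_0,\dots,y_n)\in Q^{n+1}$ are the zeros of $F(y)=(y_{j+1}-\phi_j(y_j))_{j<n}$. At an orbit, put $L=DF(y)$ and $A_j=D\phi_j(y_j)$. With the convention $p_{-1}=p_n=0$,

$$(Lv)_j=v_{j+1}-A_jv_j,\qquad (L^\top p)_j=p_{j-1}-A_j^\top p_j.$$

*Step 1: there is $c_0\in(0,1]$ such that $LL^\top\succeq c_0^2I$ for all small $\varepsilon$, all $n$ and all orbits.*

We first show that $\|L^\top p\|_\infty\ge c\|p\|_\infty$. Otherwise there are examples with $\varepsilon\to0$, $\|p\|_\infty=1$ and $\|L^\top p\|_\infty\to0$. Center the indices where $\|p_j\|=1$ and pass to a pointwise limit. We obtain an orbit of $\phi$ in $Q$ and a bounded nonzero solution of $p_{j-1}=D\phi(y_j)^\top p_j$.

If the limiting index interval has an endpoint, then $p$ vanishes there. Since $D\phi$ is invertible, $p$ vanishes everywhere, a contradiction.

Otherwise the orbit runs from a critical point $z$ to a critical point $z'$. For every solution of $v_{j+1}=D\phi(y_j)v_j$, the product $\langle p_{j-1},v_j\rangle$ is constant. If $v$ is tangent to the unstable manifold of $z$ or the stable manifold of $z'$, then $v_j\to0$ in one time direction, so the constant is zero. These tangent spaces span $\mathbb R^d$ by Assumption 3. Again $p=0$, a contradiction.

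Apply the sup-norm bound to the sequence $(e^{-\nu|j-i|}p_j)_j$. For a small constant $\nu$, the error caused by the weights can be absorbed, which gives

$$\|p_i\|\le C\max_je^{-\nu|j-i|}\|(L^\top p)_j\|.$$

Squaring and summing over $i$ proves the claim.

We next choose a small radius $\rho$, and then $\varepsilon$. The symbol $\omega$ denotes quantities that tend to zero with $\rho$ and $\varepsilon$, uniformly in $n$.

*Step 2: there are polynomially many itineraries.*

Call the $\rho$-balls around critical points *critical balls*. Outside them, $G-G\circ\phi\ge3\Delta$ on $Q$ for some $\Delta>0$. Let $\chi$ be continuous, with slope zero on open intervals of total length at most $\Delta$ around the critical values, and slope one elsewhere.

For small $\varepsilon$, the sequence $\chi(G(y_j))$ never increases. Indeed, very near a critical point, two consecutive values of $G$ lie in the same flat interval, and elsewhere $G$ decreases. The sequence drops by at least $\Delta$ at each step from outside the critical balls. Hence at most $m$ indices lie outside them, with $m$ independent of $n$.

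For small $\rho$, consecutive points in critical balls lie in the same ball. Also, an orbit ending outside $U$ never enters the ball of a local minimizer in $U$, by the trapping set in the proof of Lemma 2(a).

Cover $Q$ by finitely many $\rho$-balls. Label each $y_j$ by a ball containing it, using a critical ball whenever possible. Orbits ending outside $U$ have at most $C(n+1)^m$ label sequences. Each label sequence defines a convex box in $Q^{n+1}$.

*Step 3: the volume belonging to one box.*

Fix one such orbit $y$ and its box. Let $\Pi$ be the orthogonal projection onto $\ker L\cong\mathbb R^d$, and put $\Psi=(F,\Pi)$. By Step 1,

$$\|D\Psi(y)^{-1}\|\le1/c_0,\qquad|\det D\Psi(y)|=\det(LL^\top)^{1/2}.$$

On the box, $\|D\Psi-D\Psi(y)\|\le\omega$. So $\Psi$ is injective there, and $|\det D\Psi|\ge e^{-\omega n}\det(LL^\top)^{1/2}$.

The map $y\mapsto(F(y),y_0)$ has Jacobian $\pm1$. Therefore the map sending a starting point to $\Pi$ of its orbit has Jacobian $\pm\det D\Psi$. On starting points of orbits in the box, this map is injective and its image has diameter at most $2\rho\sqrt{n+1}$. These starting points thus have volume at most

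$$C(n+1)^{d/2}e^{\omega n}\det(LL^\top)^{-1/2}.\tag{3}$$

*Step 4: the determinant.*

Delete the block rows $j$ of $L$ for which $y_j$ is outside the critical balls. The remaining rows form mutually orthogonal runs $L_i$, each belonging to one critical point. Schur complements of $LL^\top$ are bounded below by $c_0^2I$, so

$$\det(LL^\top)\ge c_0^{2dm}\prod_i\det(L_iL_i^\top).$$

Consider a run of length $t$ at $z$. Let $\bar L_i$ be obtained by replacing each $A_j$ with $A=e^{-\nabla^2G(z)}$. Since $\|L_i-\bar L_i\|\le\omega$ and $L_iL_i^\top\succeq c_0^2I$, we have $\bar L_i\bar L_i^\top\preceq(1+\omega)L_iL_i^\top$.

Diagonalize $A$. By Cauchy–Binet, an eigenvalue $q$ contributes the factor $1+q^2+\dots+q^{2t}\ge\max(1,q)^{2t}$ to $\det(\bar L_i\bar L_i^\top)$. This determinant is therefore at least $e^{2\kappa(z)t}$. The runs have total length at least $n-m$, so $\det(LL^\top)^{1/2}\ge ce^{(\kappa-\omega)n}$. Summing (3) over the boxes proves (a).

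*Step 5: the lower bound.*

Translate $z$ to the origin and take $\bar B(0,\rho)\subset U\cap Q$. Let $P^s,P^u$ project onto the contracting and expanding eigenspaces of $A=D\phi(0)$. Now put $\Psi(y)=(F(y),P^sy_0+P^uy_n)$, and let $\Psi_0$ be the linear map obtained by replacing every $\phi_j$ with $A$.

Solving the contracting coordinates forwards and the expanding ones backwards gives $\|\Psi_0^{-1}\|_\infty\le C$ and $|\det\Psi_0|=e^{\kappa(z)n}$. On the box $\|y\|_\infty\le\rho$ we have $\|D\Psi-\Psi_0\|_\infty\le\omega$, and $\|\Psi(0)\|_\infty\le\varepsilon$. By the contraction principle, $\Psi(y)=(0,u)$ has a solution in the box for every $\|u\|\le c\rho$.

Thus the map $y_0\mapsto u$ sends the starting points of orbits in the box onto a set containing a fixed ball. As in Step 3, its Jacobian has absolute value $|\det D\Psi|\le e^{(\kappa(z)+\omega)n}$. This proves (b). □

**Lemma 4.** *Let $\theta>0$, let $w$ be near $a$, and let $S$ be large. Under the hypotheses of Lemma 3(a) and 3(b), respectively,*

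$$\mathbb P(w^+\notin U)\le S^{-\gamma\kappa+\theta},\qquad \mathbb P(w^+\in U)\ge S^{-\gamma\kappa(z)-\theta}.$$

*Proof.* For the first bound, start the blocks at $\lceil\log^2S\rceil$, so that $n=(\gamma+o(1))\log S$. The exceptional probabilities in Lemma 1 are smaller than every power of $S$, and $x_{k_0}$ has density at most $S^{o(1)}$. Condition on the blocks and apply Lemma 3(a).

For the second bound, start the blocks at a large constant. They are close to $\phi$ with probability at least $1/2$, and the density of $x_{k_0}$ is bounded below on $Q$. Apply Lemma 3(b). □

A round is ordinary SGD on $G_w$. Taking $w=a$ and $U$ a small neighborhood of all local minimizers, Lemma 4 gives the exact polynomial rate at which SGD with steps $\gamma/k$ avoids saddle points.

### 3.4 Holding Time and Selection

Fix $r_0,\mu_0>0$ with $\nabla^2f\succeq\mu_0I$ on $\bar B(a,r_0)$. This ball contains no rival.

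**Theorem 2.** *Let $0<r\le r_0$, $w_0=a$ and $\tau=\min\{t:w_t\notin B(a,r)\}$. As $S\to\infty$,*

$$\mathbb E\tau=\begin{cases}O(1)&\text{if }\kappa_a=0,\\ S^{\gamma\kappa_a+o(1)}&\text{if }0<\kappa_a<\infty,\\ e^{\Theta(S)}&\text{if }\kappa_a=\infty.\end{cases}$$

*Proof.* For $x\in\bar B(a,r_0)$,

$$\langle\nabla G_w(x),x-a\rangle\ge\|x-a\|\big((\mu_0+\lambda)\|x-a\|-\lambda\|w-a\|\big).\tag{4}$$

*Lower bounds.* Fix $\theta>0$ and a small $r'\le r$. By (4), for every $w\in\bar B(a,r')$, the flow of $G_w$ carries $\bar B(a,r_0)$ into $B(a,r')$ in a common time $m$. Put $S'=\lfloor Se^{-m/\gamma}\rfloor$.

The probability that $x_{S'}\notin B(a,r_0)$ is bounded by Lemma 4 if $\kappa_a<\infty$. If $\kappa_a=\infty$, it is bounded by Lemma 2(b), because $a$ then attracts every compact set under the flow of $G_a$. Applying Lemma 2(b) to the remaining steps gives

$$p_S:=\sup_{w\in\bar B(a,r')}\mathbb P\big(w^+\notin B(a,r')\big)\le\begin{cases}CS^{-\gamma\kappa_a+\theta}&\text{if }\kappa_a<\infty,\\ Ce^{-cS}&\text{if }\kappa_a=\infty.\end{cases}\tag{5}$$

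Finally, $\mathbb E\tau\ge1/p_S$.

*Upper bounds.* For $w\in\bar B(a,r)$, inequality (4) gives a stable point of $G_w$ within distance $\frac\lambda{\lambda+\mu_0}\|w-a\|$ of $a$. By Lemma 2(c), any fixed neighborhood of $a$ is therefore visited within $C$ rounds with probability at least $c$.

If $\kappa_a<\infty$, the next round ends near a minimizing rival with probability at least $S^{-\gamma\kappa_a-\theta}$. If $\kappa_a=0$, that rival is a stable point, and Lemma 2(a) improves the probability to a constant. The Markov property gives the first two upper bounds.

For the third, fix a unit ball far from the origin. All $S$ noise vectors lie in it with probability $e^{-CS}$, and then (2) gives $\|w^+-w\|>2r$. □

The next theorem uses the tuning $S\asymp\sqrt N$ recommended by Zhang *et al.* [2019a].

**Theorem 3.** *Let $f$ be confining, let $a$ be reachable, and take $S=T=\sqrt N$. For every fixed $w_0$ and $0<r\le r_0$,*

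$$\mathbb P\big(w_T\notin B(a,r)\big)\ \begin{cases}=N^{-\gamma\kappa_a/2+o(1)}&\text{if }0<\kappa_a<\infty,\\ \le Ce^{-c\sqrt N}&\text{if }\kappa_a=\infty.\end{cases}$$

*Proof.* Let $A$ be a large closed ball about the origin, containing $w_0$ and $B(a,r_0)$. For $w\in A$ and $x\notin\operatorname{int}A$, confinement gives $\langle\nabla G_w(x),x\rangle>0$. By Lemma 2(b) and compactness, a round leaves $A$ with probability at most $Ce^{-cS}$.

Take $r'$ as in (5) and let $e_t=\mathbb P(w_t\notin B(a,r'))$. Reachability and Lemma 2(c) give a constant $m$ with

$$e_{t+m}\le(1-c)e_t+mp_S+CTe^{-cS}.$$

Thus $e_t\le Ce^{-ct}+Cp_S+CTe^{-cS}$, which proves both upper bounds. It also shows that $e_{T-1}\le1/2$ for large $N$. Lemma 4 applied to the last round then gives the lower bound. □

### 3.5 Strongly Convex Rounds

Suppose now that $\nabla^2f\succeq-\delta I$ with $\delta\ge0$ and $\mu=\lambda-\delta>0$. Then no minimum has a rival. Define

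$$p(w)=\arg\min G_w,\qquad f_\lambda(w)=\min G_w,\qquad \mathcal E=\tfrac12(f+f_\lambda).$$

We have $\nabla f_\lambda(w)=\lambda(w-p(w))$ and $\langle\nabla f(w),w-p(w)\rangle\ge\mu\|w-p(w)\|^2$. So $\mathcal E$ has the same critical points as $f$, and it takes the same values there.

**Theorem 4.** *Let the noise be Gaussian and $\gamma\mu\ge1$. Let $D$ be the component of $\{\mathcal E<f(a)+H\}$ containing $a$, where $H>0$. Suppose $\bar D$ is compact and contains no other critical point. Then the exit time $\tau_D$ of TRSGD started at $a$ satisfies*

$$\Big(2-\frac1{\gamma\mu}-o(1)\Big)\frac{2H}{\eta_S\sigma^2}\le\log\mathbb E\tau_D\le\big(2+o(1)\big)\frac{2H}{\eta_S\sigma^2}.$$

*Proof.* Let $J(w,y)=G_w(y)-f_\lambda(w)\ge0$. The symmetry of the regularizer gives

$$J(w,y)-J(y,w)=2\big(\mathcal E(y)-\mathcal E(w)\big),\qquad J(w,y)+J(y,w)\ge f(w)-f_\lambda(w).\tag{6}$$

Along the segment from $w$ to $p(w)$, neither $f$ nor $f_\lambda$ exceeds its initial value. Along the segment from $p(w)$ to $y$, convexity of $G_w$ and (6) give $\mathcal E\le\mathcal E(w)+J(w,y)/2$. Hence

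$$w\in D\ \text{ and }\ \mathcal E(w)+\tfrac12J(w,y)<f(a)+H\quad\Longrightarrow\quad y\in D.\tag{7}$$

*Lower bound.* Fix $0<\beta<(2-1/(\gamma\mu))/\sigma^2$. Put $J_k=J(w,x_k)$ and $\theta_k=(\beta/\eta_k)(k/S)^\varepsilon$. Smoothness and a Gaussian integral give, for $k$ beyond a constant $k_1$,

$$\log\mathbb E[e^{\theta_kJ_k}\mid x_{k-1}]\le\theta_kJ_{k-1}-\theta_k\eta_k\Big(1-\frac{\beta\sigma^2}2-\frac Ck\Big)\|\nabla G_w(x_{k-1})\|^2+C\theta_k\eta_k^2.$$

For small $\varepsilon$ and large $k_1$, the parenthesis is at least $(1+\varepsilon)/(2\gamma\mu)$. Since $\|\nabla G_w(x_{k-1})\|^2\ge2\mu J_{k-1}$, the first two terms total at most $\theta_k(1-\frac{1+\varepsilon}k)J_{k-1}\le\theta_{k-1}J_{k-1}$.

Moreover, $\sum_k\theta_k\eta_k^2\le C$, $\theta_{k_1}\to0$, and $J_{k_1}\le C(1+\sum_{j\le k_1}\|\xi_j\|^2)$. So $\mathbb Ee^{\beta J(w,w^+)/\eta_S}\le C$ for large $S$, uniformly in $w$.

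Fix $0<H'<H$ and let $D_0=D\cap\{\mathcal E<f(a)+H-H'\}$. Start in $D_0$ and run a constant number $m$ of rounds. Their values of $J$ sum to less than $2H'$, except with probability $C^me^{-2\beta H'/\eta_S}$. On this event the anchors stay in $D$, by (6) and (7).

They also return to $D_0$ if $m$ is large enough. Indeed, $f-f_\lambda$ is bounded away from zero on $\bar D\setminus D_0$, so there (6) gives $\mathcal E(y)\le\mathcal E(w)+J(w,y)-c$. Counting excursions from $D_0$ yields $\mathbb E\tau_D\ge ce^{2\beta H'/\eta_S}$. Let $\beta$ and $H'$ increase to their limits.

*Upper bound.* Fix $\bar w$, $y$ and $\varepsilon>0$. Let $\psi:[0,m]\to\mathbb R^d$ start at $p(\bar w)$, follow a short segment for unit time, and then follow the reversed gradient flow of $G_{\bar w}$ to $y$. For large $m$, the control $u=\dot\psi+\nabla G_{\bar w}(\psi)$ satisfies $\frac12\int\|u\|^2\le2J(\bar w,y)+\varepsilon$.

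By Lemma 2(b), the last $m$ blocks begin near $p(\bar w)$ with probability tending to one. Shift their noise by $-u_k$, where $u_k$ is the control at the corresponding time. Now use (1), Gronwall's inequality and $\sum\|u_k\|^2\le\eta_S^{-1}\sum\eta_k\|u_k\|^2$. For any neighborhood $U$ of $y$, $w$ near $\bar w$ and large $S$,

$$\mathbb P(w^+\in U)\ge\exp\Big(-\frac{2J(\bar w,y)+2\varepsilon}{\eta_S\sigma^2}\Big).\tag{8}$$

By (6) and (7), $p$ maps $\bar D$ into $D$, and its iterates there converge to $a$. Choose $y_0\notin\bar D$ close enough to $\partial D$ that $p(y_0)\in D$, and put $y_{j+1}=p(y_j)$. By (6),

$$\sum_jJ(y_{j+1},y_j)=2\big(\mathcal E(y_0)-f(a)\big),$$

which can be made arbitrarily close to $2H$. Also $J(a,y_j)\to0$.

From anywhere in $D$, reach a small neighborhood of $a$ by Lemma 2(c). Then apply (8) along $a,y_j,\dots,y_0$ for a large fixed $j$. This leaves $D$ within a bounded number of rounds with probability at least $\exp(-(4H+\theta)/(\eta_S\sigma^2))$, where $\theta>0$ is arbitrary. The Markov property finishes the proof. □

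**Interpretation of theorems.** With the original choice $\gamma=1/(\lambda-\delta)$, the exponent in Theorem 4 lies between the Arrhenius exponents of SGD with constant steps $\eta_S$ and $\eta_S/2$. The factor two is approached as $\gamma$ grows. For holding times, a convexifying regularizer is thus worth at most a halving of the step size. A weaker regularizer can give rivals to some minima and not to others, and by Theorems 1 and 3 no SGD schedule reproduces that effect.

## 4 Examples

### 4.1 Double Wells

Let $f:\mathbb R\to\mathbb R$ be analytic and confining, with exactly three critical points $a<s<b$, all nondegenerate. Put

$$\Lambda_a=\max_{x\in[s,b]}\frac{-f'(x)}{x-a},\qquad\Lambda_b=\max_{x\in[a,s]}\frac{f'(x)}{b-x}.$$

**Corollary 1.** *If $\Lambda_a<\lambda<\Lambda_b$ and $S=T=\sqrt N$, then from any fixed starting point TRSGD ends in $B(a,r)$ with probability at least $1-Ce^{-c\sqrt N}$.*

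*Proof.* A rival of $a$ would lie in $(s,b)$, which $\lambda>\Lambda_a$ excludes. It remains to check reachability.

If $w<s$ and $w\ne a$, the signs of $G_w'$ give a stable point strictly between $w$ and $a$. Repeating this produces a monotone sequence whose limit is a critical point of $f$, hence $a$. Likewise, chains from $w>b$ approach $b$.

Since $\lambda<\Lambda_b$, there are $x^*\in(a,s)$ and $\varepsilon>0$ with $G_w'(x^*)>0$ for all $w\le b+\varepsilon$. For these anchors, $G_w$ has a stable point to the left of $s$. Theorem 3 applies. □

For a concrete case, take

$$f'(x)=\frac{x(x+2)(x-1)}{(1+x^2/100)^{3/2}},\qquad\lambda=\tfrac12,\qquad\gamma=2.$$

Here $\Lambda_a\le1/4$, $\Lambda_b>0.98$, and $a=-2$ is the global minimizer. With Gaussian noise and starting point $b=1$, TRSGD fails with probability at most $Ce^{-c\sqrt N}$. Every SGD schedule in Theorem 1 fails with probability at least $N^{-C}$.

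The criterion compares slopes and does not involve depths. A tall, thin spike of $f'$ on $(a,s)$ makes $\Lambda_b$ large while leaving the well at $a$ shallow. So the moving regularizer can select the worse minimum just as reliably.

### 4.2 A Distant Hill

In $\mathbb R^2$, let

$$f(x)=u(\|x\|)+A(1-\|x-z_0\|^2)_+^3,\qquad\|z_0\|=L>2.$$

The first term is a $C^2$ well supported in the unit ball, with $u'\ge0$ and $u''(0)>0$. Take $a=0$.

The rivals are the points $(1+s/L)z_0$ with $0<s<1$ and $6As(1-s^2)^2=\lambda(L+s)$. The function $s(1-s^2)^2/(L+s)$ is strictly log-concave, so for large $A$ there are exactly two simple roots $s_1<s_2$.

At each rival, the tangential eigenvalue of $\nabla^2G_0$ is $-\lambda L/s_i$. The radial eigenvalue is negative at $s_1$ and positive at $s_2$. There is only one saddle, so Assumption 3 holds. Theorem 2 gives

$$\mathbb E\tau=S^{\gamma\lambda L/s_2+o(1)},$$

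however deep the well is. Without the hill, the holding time is exponential.

## 5 Conclusion

The inner length of TRSGD holds the algorithm like a batch size only at minima without rivals. Elsewhere, the holding time is set by negative curvature at other critical points of the anchored problem. This lets the regularizer select a minimum more reliably than any SGD schedule, although the selected minimum need not be the best.

Our results are asymptotic for a fixed landscape and assume additive noise with a density. The separation concerns SGD schedules, and does not cover methods that compare loss values or vote among independent runs. Finite-sum noise and the exact constant in Theorem 4 remain open.

## References

[Azizian *et al.*, 2024] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

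[Benaïm, 1999] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*.

[Bowen and Ruelle, 1975] R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, 29.

[Catoni, 1992] O. Catoni. Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability*, 20.

[Chaudhari *et al.*, 2017] P. Chaudhari *et al.* Entropy-SGD: Biasing gradient descent into wide valleys. In *ICLR*.

[Dang and Rivière, 2019] N. V. Dang and G. Rivière. Spectral analysis of Morse–Smale gradient flows. *Annales Scientifiques de l'ENS*, 52.

[Freidlin and Wentzell, 2012] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition.

[Mañé, 1977] R. Mañé. Characterizations of AS diffeomorphisms. In *Lecture Notes in Mathematics*, 597.

[Mertikopoulos *et al.*, 2020] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. In *NeurIPS*.

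[Pemantle, 1990] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18.

[Şimşekli *et al.*, 2019] U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. In *ICML*.

[Smale, 1961] S. Smale. On gradient dynamical systems. *Annals of Mathematics*, 74.

[Zhang *et al.*, 2019a] Y. Zhang, H. Qu, C. Chen, and D. Metaxas. Taming the noisy gradient: Train deep neural networks with small batch sizes. In *IJCAI*.

[Zhang *et al.*, 2019b] M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. In *NeurIPS*.
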